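# Gradient Matching and the Threshold of Sample Amplification in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier turns $n$ independent samples from an unknown distribution into $n+m$ samples that no test can tell from independent ones. For regular product exponential families with $p$ parameters, $O(\sqrt p)$ samples are enough to amplify. The dependence on $p$ for general exponential families was left open. We show that the square-root law is false. The worst-case complexity is $\Theta(p)$, and softmax regression with polynomially many classes already needs $\Omega(p/\log p)$ samples. We then show when amplification is possible with far fewer samples than parameters. A gradient-matching amplifier has error $O(m\sqrt p/n)$ once $n$ exceeds the Poincaré constant of the standardized gradient by logarithmic factors. For high-temperature tensor models of order $k\ge3$ in dimension $d$, where $p=d^k$, our bounds meet. Below $d^{k-1}/\log^2d$ samples, every attempt to add one sample is detected. Above a constant times $d^{k-1}\log^2d$, the optimal error is $\Theta(\min\{1,m\sqrt p/n\})$.

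## 1 Introduction

Synthetic data is widely used to enlarge training sets. Axelrod, Garg, Sharan and Valiant [AGSV20] asked when an enlarged dataset can be statistically indistinguishable from a genuine one.

**Definition 1.1** (Sample amplification). For a class of distributions $\{P_\theta\}_{\theta\in\Theta}$, let
$$\epsilon^*(n,m):=\inf_{\mathcal A}\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(\mathcal A(P_\theta^{\otimes n}),\,P_\theta^{\otimes(n+m)}\big),$$
where $\mathcal A$ ranges over randomized maps from $n$ points to $n+m$ points. The amplification complexity is $n^*:=\min\{n:\epsilon^*(n,1)\le0.1\}$.

Equivalently, the amplifier must fool a verifier who knows $\theta$ but does not see the input. For a Gaussian mean in $\mathbb R^p$, one has $n^*=\Theta(\sqrt p)$, although learning takes $\Theta(p)$ samples.

Axelrod, Garg, Han, Sharan and Valiant [AGH+24] studied continuous exponential families with $p$ parameters. They proved $\epsilon^*(n,m)\le m\sqrt p/n+C/\sqrt n$, where $C$ depends on $p$ in an unspecified way. They describe $O(\sqrt p)$ as the anticipated complexity, and obtain it for product families and for Gaussian examples. They also explain that their general argument, a Gaussian approximation, cannot work below $n=\Omega(p)$. This leaves the following question.

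*How many samples does it take to amplify an exponential family without product structure?*

We approach it through gradient leakage. Li, Song, Wang and Yang [LSWY23] study softmax regression with the data as the unknown. They match a given gradient by inexact Newton steps, each of which shrinks the error by a constant factor, and they defend against this attack by perturbing the gradient. We match the gradient of $n$ points with $n+m$ points instead. This gives a valid amplifier when the data have enough freedom to absorb a mismatch. When the gradient still singles out the original points, we show that every amplifier fails.

Our contributions are the following.

- **Amplifier.** Let $\Lambda$ bound the Poincaré constant of the standardized per-sample gradient. Gradient matching has error at most $400\,m\sqrt p/n$ once $n$ exceeds $\Lambda$ times two logarithmic factors (Theorem 5.4). The proof uses no Gaussian approximation and applies when $n\ll p$.
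- **Verifier.** The largest amplification complexity of a $p$-parameter exponential family is $\Theta(p)$ (Theorem 6.1). Softmax regression with $M\ge p^8$ classes and a Gaussian design needs $\Omega(p/\log M)$ samples, even when $\|\theta\|^2=O(\log p)$ (Theorem 6.3).
- **Threshold.** For well-conditioned tensor models of order $k\ge3$, the complexity is $p^{1-1/k}$ up to logarithmic factors. Above this threshold we determine the optimal error up to constants, for every $m$ (Theorem 6.5).

## 2 Related Work

We discuss three lines of work and indicate what we take from each.

**Sample Amplification.** The closest work is [AGH+24]. The question above arises in Section 3.3 of its first arXiv version. Their procedure resamples the data given the sufficient statistic, and our amplifier is a noisy version of it. What is new on the positive side is the analysis for $n\ll p$. Classes that are as hard to amplify as to learn appear in [AGH+24] and, for parities, in [BCM26]. Both use linear independence. Theorem 6.1 places that idea inside an exponential family with few parameters. Our other lower bounds concern bounded families with full support and need a different argument. Computational obstacles for Ising models are studied in [RV26], and [FKMT26] applies amplification to probability estimation.

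**Gradient Matching and Tracing.** Gradient matching was introduced as an attack in [ZLH19], used to shrink datasets in [ZMB21], and analyzed for softmax regression in [LSWY23]. We use the viewpoint of [LSWY23], but our proofs do not depend on its estimates. The integration by parts in Lemma D.1 is the one behind fingerprinting and score attacks [DSS+15, CWZ23].

**Stein Kernels and Poincaré Inequalities.** Lemma B.1 is the construction of [CFP19]. Directional bounds for Stein kernels of sums are used in [FK22], and higher-order kernels are developed in [Fat21]. The Poincaré constant of normalized sums is studied in [Joh04, Cou20]. As a by-product, Lemma F.1 gives in every dimension the $O(1/n)$ convergence rate suggested in [Cou20].

## 3 Background

Section 3.1 recalls exponential families, and Section 3.2 describes their gradient-matching problem.

### 3.1 From Softmax Regression to Exponential Families

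A base measure $\nu$ on $\mathcal X$ and a feature map $T:\mathcal X\to\mathbb R^p$ define
$$\mathrm dP_\theta(x)=\exp\big(\langle\theta,T(x)\rangle-\Phi(\theta)\big)\,\mathrm d\nu(x),\qquad\theta\in\Theta .$$
We take $\Theta$ inside the interior of $\{\Phi<\infty\}$. Under $P_\theta$, the feature has mean $\nabla\Phi(\theta)$ and covariance $\Sigma_\theta:=\nabla^2\Phi(\theta)$. We call $\langle\theta,T(x)\rangle$ the *logit* of $x$. If $\nu$ is uniform on $[M]$ and $T(j)$ is row $j$ of a matrix $A$, then $P_\theta=\mathrm{softmax}(A\theta)$.

### 3.2 Gradient Matching

For a dataset $X$, let $\overline T(X)$ be its average feature. The log loss and its gradient are
$$L(\theta;X)=\Phi(\theta)-\langle\theta,\overline T(X)\rangle,\qquad\nabla L(\theta;X)=\nabla\Phi(\theta)-\overline T(X).$$
Fix a known $\theta_0\in\Theta$ and write $g(X):=\nabla L(\theta_0;X)$. Given a target $b_g$, gradient matching looks for a dataset $Y$ with small loss $\frac12\|g(Y)-b_g\|^2$. The size of $Y$ is ours to choose.

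## 4 Preliminary

We fix notation in Section 4.1 and define our models in Section 4.2.

### 4.1 Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. For a random tensor $H$, put $\|H\|_{L^2}=(\mathbb E\|H\|^2)^{1/2}$. A *test function* is a continuously differentiable function with bounded gradient. Logarithms are natural unless marked otherwise.

### 4.2 Problem Definitions

**Definition 4.1** (Regular family). Let $R:=\sup_{\theta\in\Theta}\|\theta-\theta_0\|\in(0,\infty)$ and $\Lambda,\Gamma\ge1$. The family is $(\Lambda,\Gamma)$-regular if the following hold for every $\theta\in\Theta$.

- $\Sigma_\theta\succ0$ and $R\|\Sigma_\theta\|_{\rm op}^{1/2}\le\Gamma$.
- For $x\sim P_\theta$, the vector $Z=\Sigma_\theta^{-1/2}(T(x)-\nabla\Phi(\theta))$ satisfies $\operatorname{Var}h(Z)\le\Lambda\,\mathbb E\|\nabla h(Z)\|^2$ for all test functions $h$.

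The law of $Z$ need not have a density. In the next model it lives on a manifold of dimension much smaller than $p$.

**Definition 4.2** (Tensor model). Fix $k\ge3$. Let $\nu$ be the uniform probability measure on $\mathcal X=(\mathbb S^{d-1})^k$, let $p=d^k$ and $\theta_0=0$, and set
$$T(x)=\sqrt p\;x_1\otimes\cdots\otimes x_k,\qquad\Theta=\Big\{\theta:\ \sup_x|\langle\theta,T(x)\rangle|\le\frac d{4k}\Big\}.$$

This is a $k$-way Boltzmann machine with spherical units at high temperature. Lemma E.1 shows that its Fisher information lies between two multiples of the identity that do not depend on $d$.

## 5 Amplify Data from Gradient

We define the amplifier first. Sections 5.1 and 5.2 give the two steps of its analysis, and Section 5.3 states the guarantee.

**Definition 5.1** (Gradient-matching amplifier). Given $X\in\mathcal X^n$, let $\sigma=1/(n^2R)$ and $b_g=g(X)+\sigma\xi$ with $\xi\sim\mathcal N(0,I_p)$. Output $Y\in\mathcal X^{n+m}$ drawn from the law proportional to
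$$\exp\Big(-\frac{\|g(Y)-b_g\|^2}{2\sigma^2}\Big)\,\mathrm dP_{\theta_0}^{\otimes(n+m)}(Y).$$

### 5.1 Mismatch Contracts Geometrically

Let $S_b$ be the sum of $b$ independent copies of $Z$. For a function $f$ on $\mathbb R^p$, define
$$U_bf(v):=\mathbb Ef(v+S_b),\qquad D_j(f):=\sup_v\|\nabla^jf(v)\|.$$

**Lemma 5.2** (Informal version of Lemma B.2). For $N\ge10\Lambda$,
$$D_{j+1}(U_Nf)\le3N^{-1/2}D_j(f)+2^{-\lfloor N/(10\Lambda)\rfloor}D_{j+1}(f).$$

The proof is an infinitesimal form of Newton iteration on the data. Moving a block of $b$ samples cancels a gradient mismatch $u$ up to a residual of size $\sqrt{\Lambda/b}\,\|u\|$. A fresh block then corrects the residual, and so on.

### 5.2 One More Sample is Hidden

A typical $Z$ has norm $\sqrt p$. A first-order estimate of its effect on $S_n$ is therefore $\sqrt{p/n}$, which is useless for $n<p$. Averaging over $Z$ does much better.

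**Lemma 5.3** (Informal version of Lemma B.3). For $t\in[0,1]$ and $r\ge2$,
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb EG(tZ)\Big|\le\sqrt p\sum_{j=2}^{r-1}\Lambda^{(j-2)/2}D_j(G)+\sqrt p\,\Lambda^{(r-1)/2}D_r(G).$$

For $G=U_nf$, Lemma 5.2 makes the terms decay geometrically, starting from $O(\sqrt p/n)$.

### 5.3 Main Result

**Theorem 5.4** (Amplification). There is an absolute constant $C_0$ such that, for every $(\Lambda,\Gamma)$-regular family, every $m\ge1$ and every $n$ with
$$n\ge C_0\,\Lambda\log(2n)\log(2n\Gamma),$$
the amplifier of Definition 5.1 has error at most $400\,m\sqrt p/n$.

The proof is in Appendix C. As an example, suppose that the image of $\nu$ under $T$ has a log-concave density. Then $Z$ is isotropic and log-concave, and such vectors have Poincaré constant $O(\log(2p))$ [Kla23]. So every such family with $\Gamma\le\mathrm{poly}(p)$ has $n^*=O(\sqrt p)$, with no product structure.

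## 6 Leakage Prevents Amplification

Section 6.1 determines the worst case. Section 6.2 turns gradient leakage into a verifier. Section 6.3 shows that the rate in Theorem 5.4 is optimal and locates the threshold for the tensor model.

### 6.1 The Worst Case

**Theorem 6.1** (Worst-case complexity). For every $p\ge4$, there is a $p$-parameter exponential family with $\epsilon^*(n,1)=1$ for all $n\le(p-1)/3$. Every $p$-parameter exponential family has $n^*=O(p)$.

The hard family contains univariate polynomial regression; see Appendix D.1. Consequently, an error bound of the form $m\sqrt p\,\mathrm{polylog}(p)/n$ can hold for all exponential families only under a condition $n=\Omega(p)$.

### 6.2 Leakage Gives a Verifier

The family above uses unbounded parameters. The next obstruction does not.

**Lemma 6.2** (Informal version of Lemma D.1). Under a Gaussian prior on $\theta$, suppose that genuine samples are well separated and have large logits. Suppose also that $-\nabla L(\theta;X)$ correlates strongly with $T(y)$ only when $y$ is close to a point of $X$. Then no amplifier can add one sample.

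**Theorem 6.3** (Softmax regression). Let $A\in\mathbb R^{M\times p}$ have independent $\mathcal N(0,1)$ entries, and let it be known to the amplifier. Let $P_\theta=\mathrm{softmax}(A\theta)$ and $\Theta=\{\theta:\|\theta\|^2\le6\log p\}$. If $p\to\infty$, $M\ge p^8$, $n\ge1$ and $n\log M=o(p)$, then $\epsilon^*(n,1)\to1$ in probability over $A$.

The proof is in Appendix D.3.

### 6.3 Threshold Theorem

**Theorem 6.4** (Informal version of Theorem F.2). For a regular, well-conditioned family with a sufficiently wide convex parameter set, and for $n\ge\Lambda$, we have $\epsilon^*(n,m)=\Omega(\min\{1,m\sqrt p/n\})$.

**Theorem 6.5** (Threshold). Fix $k\ge3$. There are $c_k,C_k>0$ such that the tensor model satisfies the following as $d\to\infty$.

- **Part 1.** If $n\le d^{k-1}/\log^2d$, then $\epsilon^*(n,1)=1-o(1)$.
- **Part 2.** If $d$ is large enough and $n\ge C_kd^{k-1}\log^2d$, then for all $m\ge1$,
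$$c_k\min\{1,md^{k/2}/n\}\ \le\ \epsilon^*(n,m)\ \le\ \min\{1,400\,md^{k/2}/n\}.$$

The two parts are proved in Appendices E.2 and F.3. Across a polylogarithmic window, the number of samples that can be added jumps from zero to more than $d^{k/2-1}$. The window lies at $nd\approx p$, where the dataset has as many degrees of freedom as the gradient has coordinates.

**Remark 6.6.** Part 1 persists under the assumptions of [AGH+24], namely an absolutely continuous feature with standardized moments bounded uniformly in $\theta$. Use the base measure $\nu\otimes\mathcal N(0,I_p)$ and the feature $T(x)+\gamma z$, which gives the laws $P_\theta\otimes\mathcal N(\gamma\theta,I_p)$. Both assumptions hold on all of $\mathbb R^p$, because $T$ is bounded and the covariance is at least $\gamma^2I$. An amplifier for this family gives one for the original family: append standard Gaussian vectors, run it, and discard the second coordinates. The extra error is at most $\gamma R\sqrt n$, which vanishes as $\gamma\to0$.

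## 7 Conclusion

The number of parameters does not determine when an exponential family can be amplified. The complexity can be $\Theta(p)$, and well-conditioned tensor models realize every exponent $1-1/k$. For those models, gradient matching is optimal up to constants above the threshold, and gradient leakage rules out all amplifiers below it.

Three questions remain. Theorem 6.5 leaves a window of relative width $O(\log^4d)$. The Poincaré constant gives a sufficient condition that is nearly tight on our examples, but we do not claim that it characterizes every family. Finally, our results are statistical, and we give no efficient sampler for Definition 5.1.

# Appendix

**Roadmap.** Appendix A lists standard facts. Appendix B proves the contraction and expansion lemmas, and Appendix C deduces Theorem 5.4. Appendix D constructs the verifiers. Appendix E treats the tensor model. Appendix F proves the lower bound on the rate and completes Theorem 6.5.

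## A Preliminary

**Fact A.1.** The error $\epsilon^*(n,m)$ is nondecreasing in $m$ and nonincreasing in $n$, and $\epsilon^*(n,jm)\le j\,\epsilon^*(n,m)$. These follow by discarding outputs, passing extra inputs through unchanged, and composing amplifiers.

**Fact A.2** (Bessel). If $S$ is centered with covariance $bI$, then $\|\mathbb E[hS]\|^2\le b\,\mathbb Eh^2$ for every square-integrable scalar $h$.

**Fact A.3** ([BL76]). A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq s^{-2}I$, satisfies $\operatorname{Var}h\le s^2\,\mathbb E\|\nabla h\|^2$.

**Fact A.4** (Bakry–Émery, [BGL14]). Consider a density proportional to $e^F$ on a compact connected Riemannian manifold, with $\mathrm{Ric}-\mathrm{Hess}\,F\succeq\varrho>0$. Then $\operatorname{Var}h\le\varrho^{-1}\mathbb E\|\nabla h\|^2$. Every $1$-Lipschitz $h$ satisfies $\Pr[|h-\mathbb Eh|\ge t]\le2e^{-\varrho t^2/2}$.

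**Fact A.5.** If $\lambda>0$, $v\ge0$ and $\mathbb Ee^{\lambda V_j}\le e^v$ for $j\in[J]$, then $\mathbb E\max_j(V_j)_+\le(\log(J+1)+v)/\lambda$. This follows from Jensen's inequality.

## B Core Tool: Contraction and Expansion

Throughout this section, $Z\in\mathbb R^p$ is centered, has identity covariance, and satisfies the Poincaré inequality with constant $\Lambda\ge1$. The vectors $Z_i$ are independent copies of $Z$. The functions $f$ and $G$ are smooth and bounded, with bounded derivatives of every order. Averaging does not increase derivatives, so $D_j(U_bf)\le D_j(f)$. Also $U_aU_b=U_{a+b}$.

### B.1 Correction Fields

**Lemma B.1** (Following [CFP19]). If $a(Z)$ is centered and square-integrable, there is a vector field $w$ such that
$$\mathbb E[a(Z)h(Z)]=\mathbb E\langle w(Z),\nabla h(Z)\rangle\quad\text{for all test functions }h .$$
Moreover, $\mathbb E\|w\|^2\le\Lambda\,\mathbb Ea^2$ and $\mathbb Ew=\mathbb E[aZ]$.

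*Proof.* The Poincaré inequality gives $|\mathbb E[ah]|\le\sqrt\Lambda\,\|a\|_{L^2}\|\nabla h\|_{L^2}$. So $\nabla h\mapsto\mathbb E[ah]$ is a well-defined bounded functional on a subspace of $L^2$. The Riesz theorem, applied on the closure of this subspace, gives $w$. Linear $h$ gives the last claim. ∎

### B.2 Newton Steps

**Lemma B.2** (Formal version of Lemma 5.2). We have the following.

- **Part 1.** For $b\ge1$ and $j\ge0$, $\ D_{j+1}(U_bf)\le b^{-1/2}D_j(f)+\sqrt{\Lambda/b}\,D_{j+1}(f)$.
- **Part 2.** For $N\ge10\Lambda$ and $j\ge0$, $\ D_{j+1}(U_Nf)\le3N^{-1/2}D_j(f)+2^{-\lfloor N/(10\Lambda)\rfloor}D_{j+1}(f)$.
- **Part 3.** Let $B\ge1$ and $D_j(f)\le B^j$ for $0\le j\le r$. If $q\ge20r\Lambda\log_2(2B\sqrt q)$, then $D_j(U_qf)\le(32j/q)^{j/2}$ for $1\le j\le r$.

*Proof.* **Proof of Part 1.** Fix a unit vector $u$. Let $w$ be the field of Lemma B.1 for $a=\langle u,Z\rangle$, and let $\overline w=b^{-1}\sum_{i\le b}w(Z_i)$. Then $\mathbb E\overline w=u$ and $\mathbb E\|u-\overline w\|^2\le\Lambda/b$. For a test function $h$,
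$$\begin{aligned}\mathbb E\langle u,\nabla h(S_b)\rangle&=b^{-1}\mathbb E[\langle u,S_b\rangle h(S_b)]+\mathbb E\langle u-\overline w,\nabla h(S_b)\rangle\\&\le b^{-1/2}\|h(S_b)\|_{L^2}+\sqrt{\Lambda/b}\,\|\nabla h(S_b)\|_{L^2},\end{aligned}$$
where the first step applies Lemma B.1 in each $Z_i$, and the second step uses Fact A.2 and Cauchy–Schwarz. Taking the supremum over $u$ bounds $\|\mathbb E\nabla h(S_b)\|$. Now let $h$ run over the entries of $\nabla^jf(v+\cdot)$ and use the triangle inequality in $\ell_2$.

**Proof of Part 2.** Let $b=\lceil4\Lambda\rceil\le5\Lambda$ and $\ell=\lfloor N/(10\Lambda)\rfloor$. Applying Part 1 to $\ell$ successive blocks gives
$$D_{j+1}(U_{\ell b}f)\le2b^{-1/2}D_j(f)+2^{-\ell}D_{j+1}(f)\le\Lambda^{-1/2}D_j(f)+2^{-\ell}D_{j+1}(f).$$
There remain $N'=N-\ell b\ge N/2\ge\Lambda$ samples. One more application of Part 1, with block size $N'$, gives the bound $2N'^{-1/2}D_j(f)+2^{-\ell}D_{j+1}(f)$. Finally, $2\sqrt2\le3$.

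**Proof of Part 3.** Let $N=\lfloor q/j\rfloor\ge q/(2j)$ and $\ell=\lfloor N/(10\Lambda)\rfloor$. The hypothesis gives $N\ge10\Lambda$ and $2^{-\ell}B\le q^{-1/2}\le N^{-1/2}$. Applying Part 2 a total of $j$ times gives
$$D_j(U_qf)\le\sum_{i=0}^j\binom ji(3N^{-1/2})^{j-i}\,2^{-\ell i}D_i(f)\le(4N^{-1/2})^j\le(32j/q)^{j/2}.\qquad∎$$

### B.3 Expansion in One Sample

**Lemma B.3** (Formal version of Lemma 5.3). For $t\in[0,1]$ and $r\ge2$,
$$|\mathbb E\langle Z,\nabla G(tZ)\rangle|\le\sqrt p\sum_{j=2}^{r-1}\Lambda^{(j-2)/2}D_j(G)+\sqrt p\,\Lambda^{(r-1)/2}D_r(G).$$

*Proof.* Put $\tau_1(Z)=Z$. Given an order-$j$ tensor field $\tau_j$, apply Lemma B.1 to each entry of $\tau_j-\mathbb E\tau_j$. The resulting fields form an order-$(j+1)$ tensor field $\tau_{j+1}$. Lemma B.1 and Fact A.2 give
$$\|\tau_{j+1}\|_{L^2}\le\sqrt\Lambda\,\|\tau_j\|_{L^2},\qquad\|\mathbb E\tau_{j+1}\|=\|\mathbb E[\tau_j\otimes Z]\|\le\|\tau_j\|_{L^2}.$$
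Hence $\|\tau_j\|_{L^2}\le\sqrt p\,\Lambda^{(j-1)/2}$, and $\|\mathbb E\tau_j\|\le\sqrt p\,\Lambda^{(j-2)/2}$ for $j\ge2$. By construction,
$$\mathbb E\langle\tau_j,\nabla^jG(tZ)\rangle=\langle\mathbb E\tau_j,\mathbb E\nabla^jG(tZ)\rangle+t\,\mathbb E\langle\tau_{j+1},\nabla^{j+1}G(tZ)\rangle .$$
Apply this for $j=1,\dots,r-1$, note that $\mathbb E\tau_1=0$, and use Cauchy–Schwarz. ∎

## C Gradient Matching: Main Result of Amplification

*Proof of Theorem 5.4.* We may assume $m\le n$, since otherwise the bound exceeds $1$. Put $N=n+m$ and fix $\theta\in\Theta$. Let $\overline T_\ell$ be the average feature of $\ell$ samples from $P_\theta$.

**Step 1: Reduction to perturbed gradients.** Define the kernel
$$\mathsf Q(\mathrm dY\mid c)\propto\exp\big(-\|\overline T(Y)-c\|^2/(2\sigma^2)\big)\,\mathrm dP_{\theta_0}^{\otimes N}(Y).$$
By the symmetry of $\xi$, the amplifier applies $\mathsf Q$ to a vector distributed as $\overline T_n+\sigma\xi$.

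Now let $Y\sim P_\theta^{\otimes N}$ and $c=\overline T(Y)+\sigma\xi$. Completing the square shows that the law of $Y$ given $c$ is $\mathsf Q(\cdot\mid c+\sigma^2N(\theta-\theta_0))$. Removing this shift changes the law of the input to $\mathsf Q$ by at most $\sigma NR/\sqrt{2\pi}\le1/n$ in total variation. So the error is at most
$$\mathrm{TV}\big(\overline T_n+\sigma\xi,\ \overline T_N+\sigma\xi\big)+1/n .\tag{1}$$

**Step 2: Smoothing.** After standardization, $\overline T_\ell+\sigma\xi$ becomes $S_\ell/\ell+\zeta$. Here $\zeta$ is Gaussian with covariance at least $s^2I$, where $s=1/(n^2\Gamma)$. Fix a measurable set $E$ and let $f(v)=\Pr[v+\zeta\in E]$.

By Gaussian integration by parts and Fact A.2, convolving a function $h$ with $\mathcal N(0,t^2I)$ gives a function whose $D_{i+1}$ is at most $D_i(h)/t$. Splitting off $j$ independent pieces of $\zeta$, each with covariance $s^2I/j$, gives $D_j(f)\le(\sqrt j/s)^j$.

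Let $r=\lceil\log_2n\rceil$, $B=\sqrt r\,n\Gamma$ and $q=n-1$. For an integer $\ell\ge n$ and $t\in[0,1]$, the function $f_t(v):=f(v/(\ell+t))$ satisfies $D_j(f_t)\le B^j$ for $j\le r$. If $C_0$ is large enough, the hypothesis implies
$$n\ge100,\qquad q\ge128r\Lambda,\qquad q\ge20r\Lambda\log_2(2B\sqrt q).$$
Let $G$ be any average of translates of $U_qf_t$. For every $t'\in[0,1]$,
$$|\mathbb E\langle Z,\nabla G(t'Z)\rangle|\le\sqrt p\sum_{j\ge2}\frac{32j}q\,2^{-(j-2)}+\sqrt p\,2^{-r}\le\frac{193\sqrt p}q,\tag{2}$$
where the first step follows from Lemma B.3, Part 3 of Lemma B.2 and $32r\Lambda/q\le1/4$, and the second step follows from $\sum_{j\ge2}j2^{2-j}=6$ and $2^{-r}\le1/n$.

**Step 3: Interpolation.** Let $F(t)=\mathbb Ef\big((S_\ell+tZ)/(\ell+t)\big)$, with $Z$ independent of $S_\ell$. The derivative of the argument is $(\ell Z-S_\ell)/(\ell+t)^2$. By the symmetry of $Z_1,\dots,Z_\ell$,
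$$F'(t)=\frac\ell{\ell+t}\,\mathbb E\langle Z-Z_1,\nabla f_t(S_\ell+tZ)\rangle .$$
For the term with $Z$, apply (2) with $G=U_\ell f_t$ and $t'=t$. For the term with $Z_1$, apply (2) with $G(v)=\mathbb E\,U_{\ell-1}f_t(v+tZ)$ and $t'=1$. Thus $|F(1)-F(0)|\le386\sqrt p/(n-1)$.

Sum over $\ell=n,\dots,N-1$ and take the supremum over $E$. The quantity (1) is then at most $386m\sqrt p/(n-1)+1/n\le400m\sqrt p/n$. ∎

## D Core Tool: Verifiers

### D.1 Polynomial Regression

*Proof of Theorem 6.1.* **Lower bound.** Let $r=\lfloor(p+2)/3\rfloor$. On $[0,1]\times\mathbb R$, take $\nu=\mathrm{Unif}[0,1]\otimes\mathcal N(0,1)$ and $\Theta=\mathbb R^p$. The features of $(t,y)$ are $yt^j$ for $0\le j<r$ and $t^j$ for $1\le j\le p-r$.

Let $h$ be a polynomial of degree less than $r$. The law under which $t$ is uniform and $y\sim\mathcal N(h(t),1)$ has density $\exp(yh(t)-h(t)^2/2)$ with respect to $\nu$. Since $p-r\ge2r-2$, this law belongs to the family.

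Let $n\le r-1$ and fix an amplifier. Draw the coefficients of $h$ from $\mathcal N(0,\lambda^2I_r)$. The verifier accepts if the $n+1$ values of $t$ are pairwise at least $2\delta$ apart and every point satisfies $|y-h(t)|\le\sqrt\lambda$. Genuine data are accepted with probability tending to $1$ as $\lambda\to\infty$ and then $\delta\to0$.

If the output is separated in this way, some output point $(t,y)$ has $t$ at distance at least $\delta$ from all the inputs $t_1,\dots,t_n$. Take the first such point. The polynomial $w(s)=\prod_i(s-t_i)$ has coefficient norm at most $2^n$, and $|w(t)|\ge\delta^n$. The component of $h$ along $w$ does not affect the input.

Condition on the input, the output and the other components of $h$. Then $h(t)$ is Gaussian with standard deviation at least $\lambda(\delta/2)^n$. So the output is accepted with probability at most $\lambda^{-1/2}(2/\delta)^n$, which tends to $0$ as $\lambda\to\infty$.

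**Upper bound.** The sets $\{\mathrm dP_\theta/\mathrm d\nu>\mathrm dP_{\theta'}/\mathrm d\nu\}$ are halfspaces in $T$, so they have VC dimension at most $p+1$. When these sets have VC dimension $V$, the minimum distance estimator $\widehat P$ satisfies $\mathbb E\,\mathrm{TV}(\widehat P,P_\theta)=O(\sqrt{V/n})$ [DL01]. Appending one draw from $\widehat P$ to the input gives an amplifier with this error. ∎

### D.2 From Leakage to a Verifier

**Lemma D.1** (Formal version of Lemma 6.2). Suppose the following conditions hold.

- $\nu$ is a probability measure and $\|T(x)\|^2\le2p$ for all $x$.
- There are measurable sets $\mathcal S\subseteq\mathcal X^{n+1}$ and $\mathrm{New}(X)\subseteq\mathcal X$ such that, for every $X\in\mathcal X^n$, every tuple in $\mathcal S$ has an entry in $\mathrm{New}(X)$.
- We have $a\ge0$ and $\gamma,\beta>0$. The verifier accepts a tuple if it lies in $\mathcal S$ and all its logits are at least $(a+\gamma)\beta^2$.
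- We draw $\theta\sim\mathcal N(0,\frac{\beta^2}pI)$ and $X\sim P_\theta^{\otimes n}$, and set
$$W:=\sup_{y\in\mathrm{New}(X)}\Big(-\frac np\langle\nabla L(\theta;X),T(y)\rangle-a\Big)_+ .$$

Let $\eta$ be the probability, averaged over $\theta$, that $n+1$ genuine samples are rejected. Then
$$\epsilon^*(n,1)\ge1-\Pr[\theta\notin\Theta]-\eta-\frac{2\,\mathbb EW}\gamma-\frac8{\gamma^2\beta^2}.$$

*Proof.* The posterior density of $\theta$ is proportional to $\exp(-p\|\theta\|^2/(2\beta^2)-nL(\theta;X))$. Its gradient integrates to zero, so
$$\mathbb E[\theta\mid X]=-\frac{\beta^2n}p\,\mathbb E[\nabla L(\theta;X)\mid X].$$
For $y\in\mathrm{New}(X)$, the posterior mean of the logit of $y$ is therefore at most $\beta^2(a+\mathbb E[W\mid X])$. Since $L$ is convex in $\theta$, Fact A.3 bounds its posterior variance by $2\beta^2$.

The output $Y$ of any amplifier is independent of $\theta$ given $X$. If $Y\in\mathcal S$, let $y$ be its first entry in $\mathrm{New}(X)$. When $\mathbb E[W\mid X]\le\gamma/2$, Chebyshev's inequality shows that the logit of $y$ reaches $(a+\gamma)\beta^2$ with conditional probability at most $8/(\gamma^2\beta^2)$. By Markov's inequality, $\mathbb E[W\mid X]>\gamma/2$ has probability at most $2\,\mathbb EW/\gamma$.

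For $\theta\in\Theta$, the acceptance probabilities of genuine and amplified data differ by at most the error of the amplifier. Averaging over $\theta$ finishes the proof. ∎

### D.3 Softmax Regression

*Proof of Theorem 6.3.* Let $A_j$ be the rows of $A$. Since $\log M=o(p)$, we have $\max_j\|A_j\|^2\le2p$ with probability tending to $1$. Apply Lemma D.1 with $\beta^2=5\log p$, $a=0$ and $\gamma=1/4$. Let $\mathcal S$ consist of the tuples with distinct entries, and let $\mathrm{New}(X)$ be the set of classes absent from $X$.

With probability tending to $1$, the norm $b=\|\theta\|$ satisfies $b^2\in[0.95\beta^2,1.05\beta^2]$, and in particular $\theta\in\Theta$. By Markov's inequality, it remains to show that $\eta$ and $\mathbb EW$ tend to $0$ on average over $A$. Write $A_j=z_j\theta/b+A_j^\perp$, where the $z_j$ are independent standard Gaussians.

**Genuine data.** Fix $\theta$ with $b^2$ in the range above. We have
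$$P_\theta(j)=\frac{e^{bz_j-b^2/2}}{M\mathcal Z},\qquad\mathcal Z:=\frac1M\sum_je^{bz_j-b^2/2}.$$
The variable $\mathcal Z$ has mean $1$ and variance at most $e^{b^2}/M\le p^{-2.75}$. So $\mathcal Z\ge1/2$ with probability tending to $1$.

The probability that $\mathcal Z\ge1/2$ and two given samples coincide is at most $4e^{b^2}/M$. The probability that $\mathcal Z\ge1/2$ and a given sample has logit below $\beta^2/4$ is at most
$$2\Pr[\mathcal N(b^2,b^2)<\beta^2/4]\le2e^{-\beta^2/4}=2p^{-5/4}.$$
Since $n+1\le p$ for large $p$, union bounds give $\eta\to0$ on average.

**Leakage.** Let $c_j$ be the number of occurrences of $j$ in $X$ minus $nP_\theta(j)$. Then $-n\nabla L=\sum_jc_jA_j$ and $\mathbb E\|c\|^2\le n$. For $y\in\mathrm{New}(X)$ we have $c_y\le0$, so
$$\Big\langle\sum_jc_jA_j,A_y\Big\rangle\le z_y\sum_jc_jz_j+\Big\langle\sum_{j\ne y}c_jA_j^\perp,A_y^\perp\Big\rangle .$$
Given $\theta$ and $z$, the sum $\sum_jc_jz_j$ is centered with variance at most $n\max_jz_j^2$. So the first term has expected maximum absolute value $O(\sqrt n\log M)$.

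The vectors $A_j^\perp$ are independent of $(z,X)$ given $\theta$. Given $(\theta,z,X)$, the second term is therefore distributed as $t\langle\xi,\xi'\rangle$, where $0\le t\le\|c\|$ and $\xi,\xi'$ are independent standard Gaussians in $\mathbb R^{p-1}$. For $\lambda^2\le1/2$, we have $\mathbb Ee^{\lambda\langle\xi,\xi'\rangle}=(1-\lambda^2)^{-(p-1)/2}\le e^{\lambda^2p}$. Fact A.5 with $\lambda^2=\log(M+1)/p$ bounds the expected maximum of the positive parts by $2\sqrt{np\log(M+1)}$.

Hence $\mathbb EW=O(\sqrt{n\log M/p})\to0$. ∎

## E Tensor Model

In this section, constants may depend on $k$, and $d$ is sufficiently large.

### E.1 Regularity

**Lemma E.1.** Let $\kappa=\max\{32^k,2^kk!\}$ and $\theta\in\Theta$. Then we have the following.

- **Part 1.** For $a\in[k]$ and every unit vector $u$, $\ P_\theta[|\langle x_a,u\rangle|\ge t]\le2e^{-dt^2/4}$.
- **Part 2.** $\kappa^{-1}I\preceq\Sigma_\theta\preceq\kappa I$.
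- **Part 3.** The model is $(2\kappa d^{k-1},\,d\sqrt\kappa)$-regular.
- **Part 4.** For $\xi\sim\mathcal N(0,I_p)$, $\ \mathbb E\sup_x|\langle\xi,T(x)\rangle|\le k\sqrt{pd}$.

*Proof.* **Proof of Part 1.** The Ricci curvature of $\mathcal X$ is $d-2$. By multilinearity, the Hessian of the logit in a tangent direction $v=(v_1,\dots,v_k)$ has absolute value at most $\frac d{4k}(\sum_a\|v_a\|)^2\le\frac d4\|v\|^2$. So Fact A.4 applies with $\varrho=d/2$.

Flipping the signs of any two blocks preserves $P_\theta$. Hence $\mathbb Ex_a=0$, and the claim follows.

**Proof of Part 2.** Fix an order-$k$ tensor $H$. For $J\subseteq[k]$, let $H_J$ be its contraction with $x_a$ in every slot $a\notin J$. Put $e_\emptyset=\operatorname{Var}H_\emptyset$, and $e_J=\mathbb E\|H_J\|^2$ for $J\ne\emptyset$. Thus $e_{[k]}=\|H\|^2$ and $\operatorname{Var}\langle H,T\rangle=d^ke_\emptyset$.

If $\emptyset\ne J\ne[k]$, flipping one block in $J$ and one outside $J$ shows that $\mathbb EH_J=0$. The Poincaré inequality then gives $e_J\le\frac2d\sum_{a\notin J}e_{J\cup\{a\}}$ for every $J\ne[k]$. Iterating yields $d^ke_\emptyset\le2^kk!\,\|H\|^2$.

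For the lower bound, condition on all blocks except $a$. The conditional density of $x_a$ is proportional to $e^{\langle w,x_a\rangle}$ with $\|w\|\le d/12$, and Fact A.4 again applies with $\varrho=d/2$. For a unit vector $u$, let $h=\langle u,x_a\rangle$. The generator of the conditional law acts by
$$\mathcal Lh=-(d-1)h+\langle w,u-hx_a\rangle .$$
Since $\mathbb E\mathcal Lh=0$, we have $|\mathbb Eh|\le\|w\|/(d-1)$. Together with $\operatorname{Var}h\le2/d$, this gives $\mathbb Eh^2\le1/2$. The function $\mathcal Lh$ is $2d$-Lipschitz, so $\operatorname{Var}\mathcal Lh\le8d$. Therefore
$$\tfrac12\le\mathbb E[1-h^2]=\mathbb E\|\nabla h\|^2=-\operatorname{Cov}(h,\mathcal Lh)\le\sqrt{8d\operatorname{Var}h},$$
where the third step is integration by parts on the sphere. So the conditional covariance of $x_a$ is at least $I/(32d)$. It follows that $e_J\ge e_{J\cup\{a\}}/(32d)$ for $a\notin J$, and hence $d^ke_\emptyset\ge32^{-k}\|H\|^2$.

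**Proof of Part 3.** The derivative of $T$ along a tangent vector $v$ is a sum of $k$ orthogonal tensors, and it has norm $\sqrt p\,\|v\|$. By Part 2, the map $x\mapsto Z$ is $\sqrt{\kappa p}$-Lipschitz. The chain rule and Fact A.4 give the constant $\Lambda=2\kappa p/d$. Also $\|\theta\|^2=\mathbb E_\nu\langle\theta,T\rangle^2\le d^2$, so $R\le d$.

**Proof of Part 4.** For $t_a\in[-1,1]$, induction gives $1-\prod_at_a\le\sum_a(1-t_a)$. Hence $\|T(x)-T(y)\|^2\le p\sum_a\|x_a-y_a\|^2$. The Sudakov–Fernique inequality [Ver18] compares our process with $\sqrt p\sum_a\langle\xi_a,x_a\rangle$, where the $\xi_a$ are independent standard Gaussians in $\mathbb R^d$. That process has expected supremum at most $k\sqrt{pd}$. The absolute value can be dropped by flipping one block. ∎

### E.2 Below the Threshold

*Proof of Part 1 of Theorem 6.5.* Put
$$K(x,y)=\frac{\langle T(x),T(y)\rangle}p=\prod_a\langle x_a,y_a\rangle,\qquad\beta=\log d,\qquad\rho=d^{-0.45},\qquad\delta=d^{-0.2}.$$
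Call a tuple *separated* if $|\langle x_a,x'_a\rangle|\le\rho$ for every two entries $x,x'$ and every block $a$. Let $\mathcal S$ be the set of separated $(n+1)$-tuples, and let
$$\mathrm{New}(X)=\{y:\ |\langle X_{i,1},y_1\rangle|\le3/4\text{ for all }i\in[n]\}.$$
For a separated tuple $(x^{(i)})$, an index set $I$ and a unit vector $u$, Gershgorin's theorem gives
$$\sum_{i\in I}\langle x^{(i)}_a,u\rangle^2\le1+|I|\rho .\tag{3}$$
Since $2(3/4)^2>1+2\rho$, each input point excludes at most one entry of a separated tuple from $\mathrm{New}(X)$. So every tuple in $\mathcal S$ has a new entry. We apply Lemma D.1 with $a=0.8$ and $\gamma=0.1$.

**The prior.** By Part 4 of Lemma E.1, the largest absolute logit has mean at most $\beta k\sqrt d$. It is a $\beta$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, $\Pr[\theta\notin\Theta]$ decays faster than any power of $d$. For $\theta\in\Theta$, Part 1 of Lemma E.1 shows that the same is true of the probability that $n+1$ genuine samples are not separated.

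**Genuine logits.** Let $\mathcal Z=\int e^{\langle\theta,T\rangle-\beta^2/2}\,\mathrm d\nu$. Then $\mathbb E\mathcal Z=1$ and
$$\mathbb E\mathcal Z^2=\iint e^{\beta^2K}\,\mathrm d\nu\,\mathrm d\nu\le e^{\beta^2\rho}+2e^{\beta^2-d\rho^2/4}\to1 .$$
So $\mathcal Z\ge1/2$ with probability tending to $1$. The probability that $\mathcal Z\ge1/2$ and some genuine logit is below $0.9\beta^2$ is at most
$$2(n+1)\Pr[\mathcal N(\beta^2,\beta^2)<0.9\beta^2]\le2(n+1)e^{-\beta^2/200}\to0 .$$
Hence $\eta\to0$.

**Leakage from large overlaps.** The correlation in the definition of $W$ equals $\sum_i\big(K(X_i,y)-\mathbb E_\theta K(\cdot,y)\big)$. Thus $W\le2n$, and the event that $\theta\notin\Theta$ or $X$ is not separated contributes $o(1)$ to $\mathbb EW$. We work outside this event.

Let $\widetilde K$ be $K$ clipped to $[-\delta,\delta]$. Fix $y\in\mathrm{New}(X)$ and let $I=\{i:|K(X_i,y)|>\delta\}$. For $i\in I$, every factor of $K(X_i,y)$ exceeds $\delta$ in absolute value. So (3) gives $|I|\delta^2\le1+|I|\rho$. It follows that $|I|\le2/\delta^2$ and $|I|\rho=o(1)$. Therefore
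$$\sum_i|K-\widetilde K|(X_i,y)\le\frac34\sum_{i\in I}|\langle X_{i,2},y_2\rangle\langle X_{i,3},y_3\rangle|\le\frac34+o(1),$$
where the first step uses $y\in\mathrm{New}(X)$ and $k\ge3$, and the second step uses Cauchy–Schwarz and (3). Also $n\,\mathbb E_\theta|K-\widetilde K|(\cdot,y)\le2ne^{-d\delta^2/4}=o(1)$. For large $d$ we conclude that
$$W\le\sup_{y\in\mathcal X}(V_y)_+,\qquad V_y:=\sum_i\big(\widetilde K(X_i,y)-\mathbb E_\theta\widetilde K(\cdot,y)\big).$$

**Leakage from small overlaps.** Fix $\theta\in\Theta$ and $y$. For $x\sim P_\theta$, let $\omega=\max_a|\langle x_a,y_a\rangle|$, so that $\Pr[\omega\ge t]\le2ke^{-dt^2/4}$. We have
$$|\widetilde K|\le\min\{\omega^k,\delta\}\le\omega^2\delta^{1/3}.$$
With $\lambda=d\log^{3/2}d$, this gives $\lambda|\widetilde K|\le d\omega^2/8$ for large $d$. From $e^z\le1+z+z^2e^{|z|}$ we get
$$\log\mathbb E_\theta e^{\lambda(\widetilde K-\mathbb E_\theta\widetilde K)}\le\lambda^2\,\mathbb E_\theta\big[\omega^{2k}e^{d\omega^2/8}\big]=O(\lambda^2d^{-k}).$$

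Take a $p^{-2}$-net of each sphere. The product net has $e^{O(d\log d)}$ points, and rounding $y$ to it changes $V_y$ by at most $2nkp^{-2}=o(1)$. Fact A.5 now gives
$$\mathbb E_\theta\sup_y(V_y)_+=O\Big(\frac{d\log d}\lambda+\frac{n\lambda}{d^k}\Big)+o(1)=o(1),$$
uniformly over $\theta\in\Theta$, because $n\le d^{k-1}/\log^2d$. Thus $\mathbb EW\to0$, and Lemma D.1 gives $\epsilon^*(n,1)\to1$. ∎

## F Optimality of the Rate

### F.1 Poincaré Inequality for Sums

**Lemma F.1.** Let $Z$ be as in Appendix B. For every $n\ge1$ and every test function $f$,
$$\operatorname{Var}f(S_n)\le(n+2\Lambda)\,\mathbb E\|\nabla f(S_n)\|^2 .$$

*Proof.* For a test function $h$, subtract $\langle\mathbb E\nabla h,Z\rangle$ and apply the Poincaré inequality to the remainder. This gives
$$\sqrt{\operatorname{Var}h(Z)}\le\|\mathbb E\nabla h\|+\sqrt\Lambda\,\|\nabla h-\mathbb E\nabla h\|_{L^2}.\tag{4}$$
Let $\mathbb E_i$ average over $Z_i$. For $I\subseteq[n]$, let $f_I=\prod_{i\in I}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,f(S_n)$ be the Hoeffding component. Define $u_I$ in the same way from $\nabla f(S_n)$. By symmetry, $\|f_I\|_{L^2}=a_{|I|}$ and $\|u_I\|_{L^2}=v_{|I|}$ depend only on $|I|$.

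For $i\in I$, the gradient of $f_I$ in $Z_i$ is $u_I+u_{I\setminus\{i\}}$, and its $\mathbb E_i$-mean is $u_{I\setminus\{i\}}$. So (4) and Minkowski's inequality give $a_j\le v_{j-1}+\sqrt\Lambda\,v_j$.

Put $e=\sum_{j\ge1}\binom njv_j^2$. By orthogonality, $\mathbb E\|\nabla f(S_n)\|^2=v_0^2+e$ and $\operatorname{Var}f(S_n)=\sum_{j\ge1}\binom nja_j^2$. Hence
$$\sqrt{\operatorname{Var}f(S_n)}\le\Big(\sum_{j\ge1}\binom njv_{j-1}^2\Big)^{1/2}+\sqrt{\Lambda e}\le\sqrt{n(v_0^2+e/2)}+\sqrt{\Lambda e}\le\sqrt{(n+2\Lambda)(v_0^2+e)},$$
where the second step uses $\binom nj\le\frac nj\binom n{j-1}$, and the last step is Cauchy–Schwarz. ∎

### F.2 Lower Bound

**Theorem F.2** (Formal version of Theorem 6.4). For every $\kappa\ge1$ there are $c,p_0>0$ with the following property. Suppose these conditions hold.

- The family is $(\Lambda,\Gamma)$-regular, with $p\ge p_0$ and $n\ge\Lambda$.
- $\Theta$ is compact and convex, and $\kappa^{-1}I\preceq\Sigma_\theta\preceq\kappa I$ on $\Theta$.
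- $\mathcal N(\theta_0,I/n)$ gives $\Theta$ probability at least $1/2$.

Then $\epsilon^*(n,m)\ge c\min\{1,m\sqrt p/n\}$ for all $m\ge1$.

*Proof.* Let $\pi$ be $\mathcal N(\theta_0,I/n)$ conditioned on $\Theta$, and draw $\theta\sim\pi$. Then $\mathbb E\|\theta-\theta_0\|^2\le2p/n$. For a dataset $X$ of size $q$ with feature sum $t$, define
$$i_q(\theta,X)=\langle\theta,t\rangle-q\Phi(\theta)-\log\int e^{\langle\theta',t\rangle-q\Phi(\theta')}\,\mathrm d\pi(\theta').$$
The posterior is $e^{i_q}\mathrm d\pi$. For genuine data, $I_q:=\mathbb Ei_q$ is the mutual information between $\theta$ and $X$.

**Step 1: Variance.** Let $n\le q\le2n$. The gradient of $i_q$ in $t$ is $\theta-\mathbb E[\theta\mid t]$. It is bounded and has second moment at most $2p/n$. Lemma F.1 gives
$$\mathbb E\operatorname{Var}(i_q\mid\theta)\le\kappa(q+2\Lambda)\cdot2p/n\le8\kappa p .$$
The gradient of $\theta\mapsto\mathbb E[i_q\mid\theta]$ is $\operatorname{Cov}(i_q,t\mid\theta)$, whose squared norm is at most $q\kappa\operatorname{Var}(i_q\mid\theta)$. Fact A.3 for $\pi$ gives $\operatorname{Var}\mathbb E[i_q\mid\theta]\le16\kappa^2p$. In total, $\operatorname{Var}i_q\le24\kappa^2p$.

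**Step 2: Growth of information.** First, $I_n\le n\,\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta_0})\le\kappa p$.

For any $q$, let $\widehat\theta$ minimize $\|\nabla\Phi(\cdot)-t/q\|$ over $\Theta$. Strong convexity gives $\|\widehat\theta-\theta\|\le2\kappa\|t/q-\nabla\Phi(\theta)\|$, so $\mathbb E\|\widehat\theta-\theta\|^2\le4\kappa^3p/q$. Since Gaussians maximize entropy for a given second moment, the conditional entropy of $\theta$ given $X$ is at most $\frac p2\log(8\pi e\kappa^3/q)$. The prior density is at most $2(n/2\pi)^{p/2}$, so the entropy of $\theta$ is at least $\frac p2\log(2\pi/n)-\log2$. Hence
$$I_q\ge\frac p2\log\frac q{4e\kappa^3n}-\log2 .$$
With $J=\lceil4\kappa^3e^{2\kappa+5}\rceil$, this gives $I_{Jn}-I_n\ge p$. Mutual information is concave in the number of conditionally independent, identically distributed samples. So for $m\le n$,
$$\Delta:=I_{n+m}-I_n\ge\frac{mp}{Jn}.$$

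**Step 3: The verifier.** Accept $Y$ if $i_{n+m}(\theta,Y)\ge I_{n+m}-\Delta/3$. By Step 1, genuine data are rejected with probability at most $216\kappa^2p/\Delta^2$.

Now let $Y$ be produced from $X$ by any amplifier. Given $(X,Y)$, the law of $\theta$ is $e^{i_n(\theta,X)}\mathrm d\pi$. Hence
$$\mathbb E\,e^{i_{n+m}(\theta,Y)-i_n(\theta,X)}=1 .$$
Acceptance forces either $i_n(\theta,X)\ge I_n+\Delta/3$ or $i_{n+m}(\theta,Y)-i_n(\theta,X)\ge\Delta/3$. The Chebyshev and Markov inequalities give
$$\epsilon^*(n,m)\ge1-432\kappa^2p/\Delta^2-e^{-\Delta/3}.$$

Take $p_0=(60\kappa J)^2$ and $m_0=\lceil60\kappa Jn/\sqrt p\rceil\le n$. Then $\epsilon^*(n,m_0)\ge1/2$, and by Fact A.1 the same holds for all $m\ge m_0$. If $1\le m<m_0$, then $m_0\le120\kappa Jn/\sqrt p$, and Fact A.1 gives
$$\epsilon^*(n,m)\ge\frac1{2\lceil m_0/m\rceil}\ge\frac m{4m_0}\ge\frac{m\sqrt p}{480\kappa Jn}.\qquad∎$$

### F.3 Above the Threshold

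*Proof of Part 2 of Theorem 6.5.* By Part 3 of Lemma E.1, we may take $\Lambda=2\kappa d^{k-1}$ and $\Gamma=d\sqrt\kappa$. For $C_k$ large enough, every $n\ge C_kd^{k-1}\log^2d$ satisfies the hypothesis of Theorem 5.4. This proves the upper bound.

For $\theta\sim\mathcal N(0,I/n)$, Part 4 of Lemma E.1 bounds the mean of the largest absolute logit by $k\sqrt{pd/n}$. This is at most $d/(8k)$ when $n\ge64k^4d^{k-1}$, and then $\Pr[\theta\in\Theta]\ge1/2$ by Markov's inequality. The set $\Theta$ is compact and convex, and Part 2 of Lemma E.1 gives the covariance bounds. Theorem F.2 proves the lower bound. ∎
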